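\documentclass[12pt,oneside,a4paper]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{aspt}{Assumption}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\cls}{\mathcal{F}_\beta}

\title{Learning the Tipping Price of Data Marketplaces\\ with Endogenous Privacy Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the data marketplace of Sen, Wang and Ziani, a lower price lets buyers acquire more data and raises the privacy costs of users. When the benefit from joining is low and grows with participation, there is a tipping price below which every user leaves. They compute this price for a known, uniform distribution of privacy valuations. We determine how well a platform can do when the distribution is unknown. We assume that participation settles between price changes, so that a price below the tipping price empties the market permanently. We also assume that the platform knows an interval of prices with partial participation, and that the logarithm of the sustainable data volume is concave and $\beta$-H\"older smooth in the participation rate, with known $\beta>1$ and known constants.

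First, we show that a platform that samples a fixed number of users in each of $T$ rounds can limit its regret in data volume to $O(T^{(4-\beta)/3}\log^{(\beta-1)/3}T)$ for $\beta<4$, and to $O(\log^2T)$ for $\beta\ge4$. If it observes participation exactly, the bound is $O(1+T^{2-\beta})$. Then, we prove matching lower bounds, including the logarithms, using linear benefits and distributions arbitrarily close to uniform. Finally, for sampled feedback, $\beta>2$, and an interior instance whose volume curve has a curved peak, we find the exact leading constant of the $\log^2T$ loss of policies that risk collapse with probability at most $1/T$.
\end{abstract}

\section{Introduction}

Many online services are financed by selling access to the data of their users. The price of this access matters to both sides of the market. It determines how many records a buyer can afford, and hence how many third parties end up holding the record of any one user. A user who finds this exposure excessive can leave.

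Sen, Wang and Ziani~\cite{swz} model this interaction and show that it makes privacy costs endogenous. Departures reinforce one another in their model: the same demand falls on fewer records, and the platform becomes less useful to those who stay. For uniform privacy valuations and a low, linear benefit, their Theorem~4.5 gives a price threshold below which the empty market is the only equilibrium. We call such a threshold the \emph{tipping price}.

In the markets we consider, the tipping price is also the price at which the most data is traded. It depends on the distribution of privacy valuations, which a platform is unlikely to know. The usual remedy is to experiment with prices. Here, however, the empty market is a stable equilibrium at every price, so raising the price again does not undo a failed experiment. We ask how much must be lost when the closed form of~\cite{swz} has to be replaced by learning.

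Endogeneity affects the answer in two opposite ways. It forces the platform to certify each price cut before making it, from observations at higher prices. It also amplifies these observations, because participation becomes very sensitive to the price near the tipping point. Which effect dominates depends on smoothness. With fewer than $5/2$ derivatives, the optimal regret under sampled feedback exceeds the $\sqrt T$ rate of ordinary posted pricing. With more it falls below that rate, and from four derivatives on it is of order $\log^2T$.

\medskip\noindent\textbf{Summary of contributions:} Our results concern low-benefit markets with a smooth, log-concave volume curve, known smoothness parameters, and a known interval of prices with partial participation (Definition~\ref{def:class}).
\begin{itemize}
\item In Section~\ref{sec:model}, we describe a repeated version of the marketplace in which participation settles after each price change.
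\item In Section~\ref{sec:eq}, we characterize the resulting equilibria and give a simple pricing policy.
\item In Section~\ref{sec:rates}, we bound the regret of this policy under sampled and exact feedback, for every smoothness order $\beta>1$. We show that no policy improves on it by more than a constant factor in the worst case, already for linear benefits and nearly uniform valuations.
\item In Section~\ref{sec:sharp}, we consider a fixed market with a curved peak, under sampled feedback and $\beta>2$. For interior instances, we determine the exact asymptotic cost of keeping the probability of collapse below $1/T$.
\end{itemize}

\noindent\textbf{Related work:} Markets for private data have been studied from the viewpoint of compensating data owners~\cite{gr,gah}, and more recently from that of equilibrium participation~\cite{swz,fallah,bassily}. Our one-round model and its fixed-point equation are those of~\cite{swz}, who do not consider learning. The coexistence of an empty and a populated equilibrium under network effects goes back to Rohlfs~\cite{rohlfs}.

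Two lines of work on learning are close to ours. The first is dynamic pricing. Kleinberg and Leighton~\cite{kl} obtain regret $\Theta(\log\log T)$ when all customers share one unknown value, and a lower bound of $\Omega(\sqrt T)$ for independent values. The latter persists in smooth parametric families~\cite{br}. For multimodal revenue curves with $\beta$ derivatives, the rate is $T^{(\beta+1)/(2\beta+1)}$ up to logarithms~\cite{wcs}. Pricing in two-sided markets is studied in~\cite{feng}. In these problems a bad price costs one round.

The second line concerns actions that must be avoided. Schmit and Johari~\cite{sj} and Diekert~\cite{diekert} study unknown thresholds whose crossing is irreversible, given a prior on the threshold. Safe optimization~\cite{sui,ls} uses smoothness to enlarge a known safe set, and our policy follows this idea. There the learner sees noisy values of the function that defines safety. Our platform chooses the value of the objective and sees a noisy version of the argument at which it is attained. Heightened sensitivity near a tipping point also underlies the literature on early-warning signals~\cite{scheffer}. Our lower bounds use the standard change-of-measure method~\cite{lr,kcg}, and the test in Section~\ref{sec:sharp} is a likelihood-ratio test of the kind used in~\cite{gk}. To our knowledge, the rates, the transition at $\beta=4$, and the constant in Theorem~\ref{thm:sharp} are new.

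\section{Model}\label{sec:model}

The marketplace operates for $T$ rounds. Within a round, buyers and users behave as in~\cite{swz}.

\medskip\noindent\textbf{Buyer behavior:} There are $K$ buyers with per-round budgets $0<B_1\le\dots\le B_K$, whose sum is $B_{\le K}$. If the price is $P$ and a fraction $\alpha$ of a mass $N$ of users participates, buyer $k$ obtains a uniform sample of mass $\min(\alpha N,B_k/P)$. We represent a price by its \emph{level}
\[
z=\ln\frac{B_{\le K}}{PN},
\]
so a higher level means a lower price. The \emph{volume} of data sold, per unit of population, is
\[
S(\alpha,z)=\sum_{k=1}^K\min\Big(\alpha,\ e^z\frac{B_k}{B_{\le K}}\Big).
\]
We write $\bar K=B_{\le K}/B_K$, which equals $K$ when the budgets are equal.

\medskip\noindent\textbf{Users:} Privacy valuations have a distribution function $F$ that is continuous and strictly increasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$. The benefit $Q(\alpha)$ is continuous and non-decreasing, with $Q(0)=0$ and $Q(\alpha)>0$ for $\alpha>0$. A participant with valuation $v$ is exposed to $S(\alpha,z)/\alpha$ buyers in expectation, and has utility $Q(\alpha)-vS(\alpha,z)/\alpha$. Staying out gives utility zero. The fraction of users who wish to participate is therefore
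\[
\Phi_z(\alpha)=F\Big(\frac{\alpha Q(\alpha)}{S(\alpha,z)}\Big),\qquad \Phi_z(0)=0.
\]
The equilibria are the fixed points of $\Phi_z$. This map is continuous and non-decreasing, so its iterates from any starting point converge monotonically to an equilibrium.

\begin{aspt}[Low benefit]\label{ass:low}
For every $\alpha\in(0,1]$, we have $F(Q(\alpha)/\bar K)<\alpha$.
\end{aspt}

For uniform valuations, equal budgets and $Q(\alpha)=C\alpha N$, this is the condition $CN<K$ of~\cite[Theorem~4.5]{swz}.

\medskip\noindent\textbf{Platform:} The platform knows the budgets, $N$ and $Q$, but not $F$. Its policy may be randomized and may depend on $T$. Under \emph{exact feedback}, it observes the participation rate. Under \emph{sampled feedback}, it observes the decisions of $n$ independently drawn users per round, where $n\ge1$ is fixed. The case $n=1$ is the usual feedback in posted pricing. In both cases it also observes its sales.

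\medskip\noindent\textbf{Summary of Interactions:} The market starts from $\alpha_0=1$. In round $t$:
\begin{enumerate}
\item The platform posts a level $z_t$.
\item Users repeatedly best-respond, starting from the previous participation rate. The new rate $\alpha_t$ is the limit of the iterates of $\Phi_{z_t}$ from $\alpha_{t-1}$.
\item The buyers receive volume $S(\alpha_t,z_t)$, and the platform receives its feedback.
\end{enumerate}
In particular, the platform cannot revise its price in the middle of a wave of departures.

\section{Equilibrium Conditions and a Pricing Policy}\label{sec:eq}

\subsection{Equilibrium Conditions}

The largest volume that a fraction $\alpha$ of the users will tolerate is $\alpha Q(\alpha)/F^{-1}(\alpha)$. We work with the logarithm of this \emph{volume curve},
\[
r(\alpha)=\ln\frac{\alpha Q(\alpha)}{F^{-1}(\alpha)},\qquad \alpha\in(0,1].
\]
Assumption~\ref{ass:low} says that $e^{r(\alpha)}<\bar K\alpha$. Hence $r$ tends to $-\infty$ at zero and has a maximum $z^*<\ln\bar K$. Let $\alpha^*$ be its largest maximizer. For $z\le z^*$, put $a(z)=\max\{\alpha:r(\alpha)\ge z\}$. We add a subscript to these objects when the distribution needs to be specified.

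\begin{claim}\label{clm:eq}
Suppose that Assumption~\ref{ass:low} holds and $r$ is concave. As long as all posted levels are at most $z^*$, we have $\alpha_t=a(z_t)$ and the volume is $e^{z_t}$. From the first round with $z_t>z^*$ onwards, participation and volume are zero.
\end{claim}

\begin{proof}
\emph{Step 1.} If $e^z\le\bar K\alpha$, all buyers exhaust their budgets and $S=e^z$. Otherwise $e^z\ge S\ge\bar K\alpha>e^{r(\alpha)}$. In both cases $e^{r(\alpha)}-S$ has the sign of $r(\alpha)-z$. Thus $\Phi_z(\alpha)-\alpha$ has the sign of $r(\alpha)-z$ on $(0,1)$, and $\Phi_z(1)=1$ exactly when $r(1)\ge z$.

\emph{Step 2.} If $z\le z^*$, then $\Phi_z$ maps $[\alpha^*,1]$ into itself. Since $r$ is strictly decreasing there, $a(z)$ is the only fixed point in this interval. The volume is $e^z$ because $e^z\le e^{r(a(z))}<\bar Ka(z)$. If $z>z^*$, the only fixed point is zero, and zero is fixed at every level.
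\end{proof}

We call a round with $z_t>z^*$ a \emph{collapse}. Step~1 shows that the empty market is locally stable at every price, and that $e^{z^*}$ is the largest volume of any equilibrium at any price. Before a collapse, revenue is $B_{\le K}$ whatever the price. We therefore measure performance by volume, which is the sum of the buyers' objectives in~\cite{swz}:
\[
\Loss_T=\sum_{t=1}^T\big(e^{z^*}-S(\alpha_t,z_t)\big).
\]
The \emph{regret} is $\E[\Loss_T]$. The platform's prior knowledge is described by the following class.

\begin{defn}\label{def:class}
Fix $\beta>1$, $L>0$, $\rho\in(0,1/4]$ and levels $z_-<z_+$, and let $\ell=\lceil\beta\rceil-1$. The class $\cls$ consists of the distributions that satisfy Assumption~\ref{ass:low} and the following conditions.
\begin{enumerate}
\item \textbf{Concavity.} The function $r$ is concave, and $\alpha^*\ge2\rho$.
\item \textbf{Smoothness.} On $[\rho,1]$, the derivatives $r',\dots,r^{(\ell)}$ exist and are at most $L$ in absolute value, and $|r^{(\ell)}(x)-r^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}$.
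\item \textbf{Starting interval.} We have $r(1)\le z_-$ and $z_+\le z^*$.
\end{enumerate}
\end{defn}

The function $r$ is concave, for example, when $Q$ is log-concave and $1/v$ is regular in the sense of auction theory, meaning that $\alpha/F^{-1}(\alpha)$ is concave. When $Q$ is smooth and the density is positive, $r$ has as many derivatives as $F$. The last condition gives a range of prices at which some, but not all, users stay. It implies $\alpha^*<1$ and $r'(\alpha^*)=0$. The uniform distribution has $\alpha^*=1$ and is not itself a member.

\subsection{A Pricing Policy}\label{sec:policy}

The policy keeps a level $z$ and a step $d$. Initially $z=(z_-+z_+)/2$ and $d=\min\{1,(z_+-z_-)/(2\ell)\}$. It uses a small constant $\eta\in(0,1/8]$ that depends only on $\beta,L,\rho$. Let $\varepsilon_i=\sqrt{2\ln T/(ni)}$ under sampled feedback and $\varepsilon_i=0$ under exact feedback. The policy repeats the following \emph{trial} until the horizon ends.
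\begin{enumerate}
\item Post $z,z-d,\dots,z-\ell d$ in rotation. Let $\hat a_j$ be the average participation observed at $z-jd$ in this trial, and let $\hat h=\hat a_1-\hat a_0$. Stop after the first rotation $i$ at which $\varepsilon_i\le\eta\hat h$.
\item The trial \emph{passes} if
\begin{equation}\label{eq:test}
\hat h^\beta\le\eta d\qquad\text{and}\qquad|\hat a_j-\hat a_0-j\hat h|\le6\ell\eta\hat h\quad\text{for }j=0,\dots,\ell.
\end{equation}
\item If it passes, replace $z$ by $z+d$. Otherwise, replace $d$ by $d/2$.
\end{enumerate}
In words, the platform cuts the price once more when the last few cuts of the same size have produced small and nearly equal drops in participation.

\section{Characterization of the Optimal Regret}\label{sec:rates}

Asymptotic notation refers to $T\to\infty$. Hidden constants may depend on $n$, $\bar K$ and the parameters of the class, but not on $F$. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

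\begin{theorem}[Upper Bounds]\label{thm:upper}
For every $F\in\cls$, the policy of Section~\ref{sec:policy} causes a collapse with probability at most $2/T^2$. Its regret is $O(\mathcal R_\beta(T))$, where $\mathcal R_\beta$ is as follows.
\begin{itemize}
\item \textbf{Sampled Feedback}
\[
\mathcal R_\beta(T)=\begin{cases}T^{(4-\beta)/3}(\ln T)^{(\beta-1)/3}&\text{if }1<\beta<4,\\ \ln^2T&\text{if }\beta\ge4.\end{cases}
\]
\item \textbf{Exact Feedback}
\[
\mathcal R_\beta(T)=\begin{cases}T^{2-\beta}&\text{if }1<\beta<2,\\ 1&\text{if }\beta\ge2.\end{cases}
\]
\end{itemize}
\end{theorem}

None of these four bounds can be improved, even near the instance solved in~\cite{swz}.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $Q(\alpha)=C\alpha N$ with $0<CN<\bar K$, and let $\beta>1$ and $\epsilon>0$. There are class parameters $L,\rho,z_-,z_+$, independent of $T$, with the following property. Under either kind of feedback, every policy has regret $\Omega(\mathcal R_\beta(T))$ on some $F\in\cls$ with $\sup_{v\in[0,1]}|F(v)-v|\le\epsilon$.
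\end{theorem}

The exponent for sampled feedback has a simple explanation. Suppose that $r$ has a long stretch on which its slope has size $h^{\beta-1}$. Smoothness allows this slope to vanish within any window of width $h$. The platform must therefore check about $1/h$ windows, one after another, and each check takes about $h^{-2}\ln T$ rounds. It cannot cross the stretch within the horizon when $h$ is of order $(\ln T/T)^{1/3}$, and it then loses about $h^{\beta-1}$ per round. For $\beta\ge4$, this loss is smaller than the cost of approaching an ordinary quadratic peak, which we study in Section~\ref{sec:sharp}.

\medskip\noindent\textbf{Comparison with exogenous costs and reversible collapse:} With exogenous privacy costs, participation does not depend on the price, so a lower price never reduces the volume and there is nothing to learn. Suppose next that costs are endogenous but the market restarts from $\alpha=1$ in each round. The volume is then $e^{z}\mathbf 1\{z\le z^*\}$. This is the identical-values problem of~\cite{kl}, which has regret $O(\log\log T)$ without any smoothness. The growth rates in Theorem~\ref{thm:lower} are thus caused by the persistence of the empty equilibrium.

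\section{Beyond Worst-Case Rates}\label{sec:sharp}

We now fix a single market, with sampled feedback and $\beta>2$. We call $F\in\cls$ \emph{curved} if $\kappa:=-r''(\alpha^*)>0$. We call it \emph{interior} if $\alpha^*>2\rho$, $z^*>z_+$, and the smoothness condition holds with a constant smaller than $L$. A sequence of policies indexed by $T$ is \emph{safe} if, for all large $T$, its probability of collapse is at most $1/T$ on every member of $\cls$. Define
\[
V=3-4\ln2-\Big(2-\frac\pi2\Big)^2\approx0.0432,\qquad c^*(F)=\frac{e^{z^*}\,\kappa\,\alpha^*(1-\alpha^*)}{nV}.
\]

\begin{theorem}[Exact Constant]\label{thm:sharp}
Let $\beta>2$, and consider sampled feedback.
\begin{enumerate}
\item For every $\epsilon>0$, there is a safe sequence of policies such that, for every curved $F\in\cls$,
\[
\pr_F\big[\Loss_T\le(1+\epsilon)c^*(F)\ln^2T\big]\to1.
\]
\item For every safe sequence of policies, every curved interior $F\in\cls$, and every $c<c^*(F)$,
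\[
\limsup_{T\to\infty}\pr_F\big[\Loss_T\le c\ln^2T\big]<1.
\]
\end{enumerate}
\end{theorem}

At distance $G$ below $z^*$, participation exceeds $\alpha^*$ by about $\sqrt{2G/\kappa}$. Resolving a difference of this size with confidence $1-1/T$ takes on the order of $G^{-1}\ln T$ rounds, each of which loses on the order of $G$. Every halving of the distance therefore has the same cost, and there are about $\log_2T$ halvings. The number $V$ measures the part of the effect of a lower peak that cannot be explained by shifting the peak sideways. The proof is in Appendix~\ref{app:sharp}. The policy in part~1 uses a test over the whole class, and we make no claim about its running time.

\appendix

\section{Proofs for the upper bounds}\label{app:upper}

\subsection{Part 1: What a Trial Reveals}

The lowest level $z-\ell d$ of a trial starts at or above $z_-$ and never decreases. As long as $z\le z^*$, the points $a_j=a(z-jd)$ therefore satisfy $r(a_j)=z-jd$ and $\alpha^*\le a_0<\dots<a_\ell\le1$. We call such a trial \emph{accurate} if $|\hat a_j-a_j|\le\varepsilon_i$ for all $j$ after every rotation $i$. In a completed accurate trial, the final errors are at most $\eta\hat h$.

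\begin{lemma}\label{lem:pass}
If $\eta$ is small enough and an accurate trial passes, then $z+d\le z^*$.
\end{lemma}

\begin{proof}
Put $x_j=(a_j-a_0)/\hat h$. By~\eqref{eq:test} and accuracy, $|x_j-j|\le8\ell\eta$. Since $d\le1$, we also have $\hat h\le\eta^{1/\beta}$. For small $\eta$, consecutive $x_j$ are at least $1/2$ apart, $x_\ell\le\ell+1$, and $a_0-2\hat h\ge\rho$. On $[-2,x_\ell]$, define
\[
f(x)=\frac{r(a_0+\hat hx)-z}{d}+x.
\]
Then $|f(x_j)|=|x_j-j|\le8\ell\eta$. The $\ell$-th derivative of $f$ has H\"older constant at most $L\hat h^\beta/d\le L\eta$. Hence $f$ differs from its degree-$\ell$ Taylor polynomial $p$ at zero by at most $L\eta(\ell+1)^\beta$.

It follows that $p$ is $O(\eta)$ at the $\ell+1$ separated points $x_j$. By Lagrange interpolation, $p(-2)=O(\eta)$, and so $f(-2)=O(\eta)$. The constants here depend only on $\beta$ and $L$. For small $\eta$ we obtain $f(-2)\ge-1$, which means $r(a_0-2\hat h)\ge z+d$.
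\end{proof}

Fix such an $\eta$. We next show that a trial fails only on a nearly flat part of the curve or close to its peak.

\begin{lemma}\label{lem:fail}
Suppose that an accurate trial fails. Let $s=-r'(a_\ell)$ and $G=z^*-(z-\ell d)$. Then $G\le s$, and one of the following holds:
\[
\text{(A)}\quad s=O(d^{1-1/\beta});\qquad\qquad\text{(B)}\quad\beta>2,\quad G=O(d),\quad s=O(\sqrt d).
\]
\end{lemma}

\begin{proof}
Write $b=a_\ell$. By concavity, $0\le-r'\le s$ on $[\alpha^*,b]$. Hence $0<G\le s(b-\alpha^*)\le s$. Let
\[
\omega=\min\{b-\alpha^*,\ s^{1/(\beta-1)}\}.
\]
We first show that the trial passes if $d\le c_1s\omega$, for a suitable constant $c_1>0$.

The function $g(x)=-r'(b-\omega x)/s$ maps $[0,1]$ into $[0,1]$, and $g(0)=1$. Its $(\ell-1)$-th derivative has H\"older constant at most $L\omega^{\beta-1}/s\le L$. Its Taylor polynomial $p$ of degree $\ell-1$ at zero thus satisfies $|g(x)-p(x)|\le Lx^{\beta-1}$. In particular $|p|\le1+L$ on $[0,1]$, so the coefficients of $p$ are bounded in terms of $\beta$ and $L$. Therefore
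\[
1-g(x)=O\big(x^{\min(1,\beta-1)}\big),
\]
and there is a constant $\bar x\in(0,1]$ such that $g\ge1/(1+\eta)$ on $[0,\bar x]$.

Take $c_1\le\bar x/(2\ell)$. Then $r(b-\omega\bar x)-r(b)\ge s\omega\bar x/2\ge\ell d$, so all the $a_j$ lie in $[b-\omega\bar x,b]$. With $h=d/s$, their consecutive differences lie in $[h,(1+\eta)h]$. Accuracy and $\eta\le1/8$ give $h/2\le\hat h\le2h$. Consequently,
\[
|\hat a_j-\hat a_0-j\hat h|\le j\eta h+(2j+2)\eta\hat h\le6\ell\eta\hat h,
\]
and
\[
\hat h^\beta\le2^\beta\,\frac ds\,(c_1\omega)^{\beta-1}\le2^\beta c_1^{\beta-1}d.
\]
For small $c_1$, both parts of~\eqref{eq:test} hold.

A failed trial therefore has $s\omega=O(d)$. If $\omega=s^{1/(\beta-1)}$, this is (A). Otherwise $\omega=b-\alpha^*$, and $r'(\alpha^*)=0$ gives $s\le L\omega^{\min(1,\beta-1)}$. For $\beta\le2$, this again yields (A). For $\beta>2$, it yields $s^2\le Ls\omega=O(d)$, and also $G\le s\omega=O(d)$.
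\end{proof}

\subsection{Part 2: Proof of Theorem~\ref{thm:upper}}

By Hoeffding's inequality, a given estimate in a trial with $z\le z^*$ is inaccurate with conditional probability at most $2T^{-4}$. There are at most $T$ trials, each with at most $T$ estimates. By Lemma~\ref{lem:pass} and induction, with probability at least $1-2T^{-2}$ all trials are accurate and there is no collapse. The complementary event adds $O(1/T)$ to the regret, so we assume from now on that all trials are accurate. A round at level $z$ then loses at most $\bar K(z^*-z)$.

Under sampled feedback, a trial has stopped by the time $\varepsilon_i\le\eta(a_1-a_0)/2$, because then $\hat h\ge(a_1-a_0)/2$. It therefore lasts $O((a_1-a_0)^{-2}\ln T)$ rounds. Under exact feedback, it lasts $\ell+1$ rounds.

An \emph{epoch} consists of all trials with the same step $d$. The first epoch has $O(1)$ trials, each with $a_1-a_0\ge d/L$. It loses $O(\ln T)$ under sampled feedback and $O(1)$ under exact feedback.

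Any later epoch, with step $d$, follows a failed trial with step $2d$. Let $s$ and $G$ belong to that trial, and note that $G\ge2d$. All subsequent levels are within $G$ of $z^*$, and $|r'|\le s$ at all subsequent participation rates. Thus the epoch has at most $2G/d$ trials, each with $a_1-a_0\ge d/s$. By Lemma~\ref{lem:fail}, every round from this epoch onwards loses $O(d^{1-1/\beta})$.

\paragraph{Case 1: Sampled feedback.} The loss of the epoch is
\begin{equation}\label{eq:epoch}
O\Big(\frac Gd\cdot\frac{s^2\ln T}{d^2}\cdot G\Big).
\end{equation}
This is $O(d^{1-4/\beta}\ln T)$ under (A) and $O(\ln T)$ under (B). Let $d_T=(\ln T/T)^{\beta/3}$. There are $O(\ln T)$ epochs with $d\ge d_T$. For $\beta\ge4$ they lose $O(\ln^2T)$ in total. For $\beta<4$, a geometric sum bounds their loss by $O(d_T^{1-4/\beta}\ln T+\ln^2T)$. The remaining rounds lose $O(Td_T^{1-1/\beta})$. The result follows because
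\[
d_T^{1-4/\beta}\ln T=Td_T^{1-1/\beta}=T^{(4-\beta)/3}(\ln T)^{(\beta-1)/3}.
\]

\paragraph{Case 2: Exact feedback.} For $\beta<2$, the epoch loses $O(G^2/d)=O(d^{1-2/\beta})$. The same summation with $d_T=T^{-\beta}$ gives $O(T^{2-\beta})$.

For $\beta\ge2$, both (A) and (B) give $G\le s=O(\sqrt d)$. A trial then loses $O(s)=O(d/s)$. A passing trial lowers $a(z)$ by at least $d/s$, so the passing trials lose $O(1)$ in total. Each epoch has at most one other trial, which loses $O(\sqrt d)$. These losses also sum to $O(1)$. \qed

\section{Proofs for the lower bounds}\label{app:lower}

We write $\kl(p,q)$ for the relative entropy of two Bernoulli distributions, and recall that
\[
2(p-q)^2\le\kl(p,q)\le\frac{(p-q)^2}{q(1-q)}.
\]
We use the following standard inequality under sampled feedback; compare~\cite[Lemma~1]{kcg}. Fix a policy and $F,F'\in\cls$. Let $\tau\le T+1$ be a stopping time, where the decision to stop at $t$ may use $z_t$ but not the feedback of round $t$. Suppose that $z_t\le\min(z^*_F,z^*_{F'})$ for all $t<\tau$. For every event $E$ determined at the moment of stopping,
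\begin{equation}\label{eq:com}
\E_F\sum_{t<\tau}n\,\kl\big(a_F(z_t),a_{F'}(z_t)\big)\ \ge\ \pr_F[E]\,\ln\frac1{\pr_{F'}[E]}-\ln2.
\end{equation}
Indeed, sales before $\tau$ are determined by the posted levels. By the chain rule, the left side is therefore the relative entropy of the two stopped histories. By data processing it is at least $\kl(\pr_F[E],\pr_{F'}[E])$, which is at least the right side.

\subsection{Part 1: Distributions Close to Uniform}

Fix a non-decreasing $C^\infty$ function $\chi$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$, with $\int_0^1\chi=1/2$. Choose $w\in(0,1/16]$ such that $9w<\epsilon$ and $CNe^{9w}<\bar K$. Put
\[
b_0=1-3w,\qquad b_1=1-2w,\qquad b_2=1-w,\qquad\chi_0(\alpha)=\chi\Big(\frac{\alpha-b_0}w\Big).
\]
Given a smooth non-decreasing function $q:[0,1]\to[-1,1]$, define a distribution by
\[
F^{-1}(\alpha)=\alpha e^{-\psi(\alpha)},\qquad\psi(\alpha)=\int_\alpha^1\chi_0(x)\Big(q(x)+\frac1x\Big)dx.
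\]
The function $\psi$ is non-increasing, takes values in $[0,9w]$, and vanishes at $1$. So $F$ is a valid distribution within $9w$ of the uniform one. Its curve is $r(\alpha)=\ln(CN\alpha)+\psi(\alpha)$, so Assumption~\ref{ass:low} holds. Moreover,
\[
-r'=\chi_0q-\frac{1-\chi_0}\alpha,\qquad-r''=\chi_0'\Big(q+\frac1\alpha\Big)+\chi_0q'+\frac{1-\chi_0}{\alpha^2}\ge0.
\]
Hence $r$ is concave, $\alpha^*\ge b_0>1/2$, and $-r'=q$ on $[b_1,1]$. We set $\rho=1/4$, $z_-=\ln(CN)=r(1)$, and $z_+=z_-+w^2/4$. We use two kinds of instances.

\paragraph{A curved instance.} The choice $q(\alpha)=\alpha-b_2$ gives $\alpha^*=b_2$, $r''(\alpha^*)=-1$ and $z^*=z_-+w^2/2>z_+$.

\paragraph{Flat instances.} For an integer $M\ge1$, let $h=w/(2M)$ and $x_i=b_2-ih$, where $i=1,\dots,2M$. Let $F_i$ correspond to
\[
q_i(\alpha)=\frac12\,\chi\Big(\frac{\alpha-b_2}w\Big)+\frac{h^{\beta-1}}2\,\chi\Big(\frac{\alpha-x_i}h\Big).
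\]
The derivatives of $q_i$ up to order $\ell-1$ are bounded independently of $h$ and $i$. So is the $(\beta-\ell)$-H\"older constant of $q_i^{(\ell-1)}$. Integration gives
\[
\alpha_i^*=x_i,\qquad z_i^*=z_-+\frac w4+\frac{h^{\beta-1}}2\Big(1-x_i-\frac h2\Big)>z_+,\qquad z_{i+1}^*-z_i^*=\frac{h^\beta}2.
\]
We can therefore fix one $L$ for which all these instances belong to $\cls$, and for which the curved instance satisfies the smoothness condition with slack.

\subsection{Part 2: Proof of Theorem~\ref{thm:lower}}

We use $F_{2M}$ as the reference instance, and write $\pr$ and $\E$ for its law. For $i\le M$, consider the band of levels $\mathcal B_i=(z_i^*-h^\beta/4,\ z_i^*]$. These bands are disjoint.

The curves $r_i$ and $r_{2M}$ agree on $[x_i+h,1]$, and $r_i(x_i+h)=z_i^*-h^\beta/4$. Below $\mathcal B_i$, the two markets thus have the same participation rate. Inside $\mathcal B_i$, both rates lie in $[x_i,x_i+h]\subseteq[b_1,b_2]$, because $r_{2M}(x_i)\ge z_i^*$. Their relative entropy is then at most $2h^2/w$.

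Let $\tau_i$ be the first round with $z_t>z_i^*$, or $T+1$ if there is none. Let $T_i$ count the rounds before $\tau_i$ with $z_t\in\mathcal B_i$, so that $\sum_{i\le M}T_i\le T$. Let $E_i=\{\tau_i\le\lceil T/2\rceil\}$. Since $z_{2M}^*-z_i^*\ge Mh^\beta/2$, every round before $\tau_i$ loses at least
\[
\Gamma=e^{z_-}wh^{\beta-1}/4
\]
under the reference instance.

Suppose that a policy has regret at most $\Gamma T/8$ on all of $F_1,\dots,F_{2M}$. Outside $E_i$, the reference instance loses at least $\Gamma T/2$. On $E_i$, the market $F_i$ is empty for at least $T/2$ rounds and loses at least $e^{z_-}T/2$. Hence
\begin{equation}\label{eq:probs}
\pr[E_i]\ge\frac34\qquad\text{and}\qquad\pr_{F_i}[E_i]\le\frac{h^{\beta-1}}4\le\frac14.
\end{equation}

\paragraph{Case 1: Exact feedback.} Take $M=4T$. Some $i\le M$ has $\pr[T_i>0]\le1/4$. Run the policy on $F_i$ and $F_{2M}$ with the same internal randomness. If $T_i=0$, the two histories agree up to the posting of $z_{\tau_i}$. Thus $\pr_{F_i}[E_i]\ge1/2$, contradicting~\eqref{eq:probs}. Some instance therefore has regret larger than $\Gamma T/8=\Omega(T^{2-\beta})$.

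For the bound $\Omega(1)$, take $M=1$. The first posted level either collapses $F_1$ or loses at least $\Gamma$ under $F_2$.

\paragraph{Case 2: Sampled feedback, $\beta<4$.} By~\eqref{eq:com} and~\eqref{eq:probs},
\[
\frac{2nh^2}w\,\E[T_i]\ge\frac34\ln\frac4{h^{\beta-1}}-\ln2\ge\frac34(\beta-1)\ln\frac1h.
\]
Summing over $i\le M$ gives $T\ge c_2M^3\ln M$ for a constant $c_2>0$. This is false for $M=\lceil A(T/\ln T)^{1/3}\rceil$ when the constant $A$ and the horizon $T$ are large. Some instance therefore has regret larger than
\[
\Gamma T/8=\Omega\big(T(\ln T/T)^{(\beta-1)/3}\big).
\]

\paragraph{Case 3: Sampled feedback, $\beta\ge4$.} Suppose that, along a sequence of horizons, the regret is $o(\ln^2T)$ uniformly over the members of $\cls$ within $\epsilon$ of uniform. Keep only the first $T'=\lfloor\sqrt T\rfloor$ rounds of each policy. A collapse in these rounds costs the original policy $\Omega(T)$. On all these members, its probability is therefore $O(\ln^2T/T)$, which is eventually at most $1/T'$. On the curved instance, Markov's inequality shows that $\Loss_{T'}/\ln^2T'\to0$ in probability.

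This contradicts the lower bound proved in Appendix~\ref{app:sharplower}. That proof applies along any sequence of horizons, and it uses safety only on arbitrarily small uniform perturbations of the given instance. \qed

\section{Proofs for the exact constant}\label{app:sharp}

Throughout this appendix, $\sigma^2=\alpha^*(1-\alpha^*)$, and constants may depend on $F$ unless we say otherwise. Let $u(y)=\sqrt y-\sqrt{y-1}$, and let $Y$ have density $y^{-2}$ on $[1,\infty)$. Then $\bar u:=\E[u(Y)]=2-\pi/2$. For $t\in(0,1]$ we have $\pr[u(Y)^2\le t]=4t/(1+t)^2$, so $\E[u(Y)^2]=3-4\ln2$. Consequently,
\begin{equation}\label{eq:V}
V=\int_1^\infty\big(u(y)-\bar u\big)^2\frac{dy}{y^2}=\min_{\mu\in\mathbb R}\int_1^\infty\big(u(y)-\mu\big)^2\frac{dy}{y^2}.
\end{equation}

\subsection{Part 1: The Lower Bound in Theorem~\ref{thm:sharp}}\label{app:sharplower}

\paragraph{Step 1: Markets with a lower peak.} Choose a compact interval $U\subset(2\rho,1)$, with $\alpha^*$ in its interior, on which $r''\le-\kappa/2$ and $r'\le1/2$. Let $\varphi$ be a smooth function supported in the interior of $U$ and equal to one near $\alpha^*$. For small $\Delta>0$, put
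\[
r_\Delta(\alpha)=r(\alpha)+\varphi(\alpha)\big(\bar u\sqrt{2\kappa\Delta}\,(\alpha-\alpha^*)-A_\Delta\big),
\]
where
\[
A_\Delta=\Delta-z^*+\max_\alpha\big\{r(\alpha)+\bar u\sqrt{2\kappa\Delta}\,(\alpha-\alpha^*)\big\}=(1+\bar u^2+o(1))\Delta.
\]
The perturbation and each of its derivatives tend to zero uniformly as $\Delta\to0$. For small $\Delta$, the function $r_\Delta$ is thus concave. Its maximum is $z^*-\Delta$, attained to the right of $\alpha^*$ at a point where $\varphi=1$.

Since $r_\Delta'<1/\alpha$ on $U$, the formula $F_\Delta^{-1}(\alpha)=\alpha Q(\alpha)e^{-r_\Delta(\alpha)}$ defines a valid distribution. As $F$ is interior, $F_\Delta\in\cls$ for small $\Delta$. Also $F_\Delta\to F$ uniformly.

\paragraph{Step 2: Information per unit of loss.} For a level $z=z^*-G$ with $G\ge\Delta$, let $I_\Delta(z)=n\,\kl(a(z),a_\Delta(z))$.

If $a(z)\ne a_\Delta(z)$, both lie in $U$, to the right of $\alpha^*$. Write them as $\alpha^*+\xi$ and $\alpha^*+\xi'$. Then $\xi\ge\sqrt{2\Delta/L}$, and
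\[
\frac\kappa4|\xi^2-\xi'^2|\le\big|r(a(z))-r(a_\Delta(z))\big|=\big|(r_\Delta-r)(a_\Delta(z))\big|=O\big(\sqrt\Delta\,(\xi+\xi')\big).
\]
Hence $|\xi-\xi'|=O(\sqrt\Delta)$, and $I_\Delta(z)=O(\Delta)$ uniformly in $z$.

We need a sharper estimate when $G/\Delta$ is bounded. Substitute $\alpha=\alpha^*+x\sqrt{2\Delta/\kappa}$. The convex functions $(z^*-r)/\Delta$ and $(z^*-r_\Delta)/\Delta$ converge locally uniformly to $x^2$ and $1+(x-\bar u)^2$. For each fixed $\Lambda$, we therefore have, uniformly for $1\le G/\Delta\le\Lambda$,
\[
a(z)-a_\Delta(z)=\sqrt{\frac{2\Delta}\kappa}\big(u(G/\Delta)-\bar u+o(1)\big),\qquad\frac{I_\Delta(z)}\Delta=\frac{n\,(u(G/\Delta)-\bar u)^2}{\kappa\sigma^2}+o(1).
\]
Use this for $\Delta\ge G/\Lambda$, use the uniform bound for $\Delta<G/\Lambda$, and let $\Lambda$ grow. By~\eqref{eq:V}, as $G\to0$,
\[
\int_0^GI_\Delta(z)\frac{d\Delta}\Delta=(1+o(1))\frac{nVG}{\kappa\sigma^2}=(1+o(1))\frac{e^{z^*}-e^z}{c^*(F)}.
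\]
For $G$ bounded away from zero, the integral over $(0,\delta]$ is $O(\delta)$. So for every $\theta>0$ and all sufficiently small $\delta>0$,
\begin{equation}\label{eq:info}
\int_0^{\min(\delta,\,z^*-z)}I_\Delta(z)\frac{d\Delta}\Delta\le(1+\theta)\frac{e^{z^*}-e^z}{c^*(F)}\qquad\text{for all }z<z^*.
\end{equation}

\paragraph{Step 3: Summing over scales.} Suppose that $\pr_F[\Loss_T\le c\ln^2T]\to1$ along a sequence of horizons. Let $\tau_0$ be the first round at which the cumulative loss, computed for the market $F$, exceeds $c\ln^2T$. Put $\tau_0=T+1$ if there is none. This time is a function of the posted levels.

For $\Delta\in[\ln^3T/T,\delta]$, stop at $\tau_0$ or at the first level above $z^*-\Delta$, whichever comes first. Let $E$ be the event that we stop at a level above $z^*-\Delta$. Safety gives $\pr_{F_\Delta}[E]\le1/T$. Never posting such a level would lose $\Omega(\ln^3T)$ under $F$. Hence $E$ contains $\{\Loss_T\le c\ln^2T\}$ for large $T$. By~\eqref{eq:com}, uniformly in $\Delta$,
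\[
\E_F\sum_{t<\tau_0:\ z_t\le z^*-\Delta}I_\Delta(z_t)\ge(1-o(1))\ln T.
\]
Integrating against $d\Delta/\Delta$ and applying~\eqref{eq:info} gives
\[
(1-o(1))\ln^2T\le\frac{1+\theta}{c^*(F)}\,\E_F\sum_{t<\tau_0}(e^{z^*}-e^{z_t})^+\le\frac{(1+\theta)\,c}{c^*(F)}\ln^2T.
\]
Since $\theta$ is arbitrary, $c\ge c^*(F)$. \qed

\subsection{Part 2: The Upper Bound in Theorem~\ref{thm:sharp}}

Fix $\theta\in(0,1)$ with $(1+2\theta)/(1-\theta)<1+\epsilon$. We first discretize~\eqref{eq:V}.

\begin{lemma}\label{lem:W}
There are $\gamma>1$ and an integer $J\ge3$ such that
\[
W:=\inf_{\mu,\lambda\in\mathbb R,\ y_0\in[1,\gamma]}\ \sum_{i=1}^J\gamma^{-i}\Big(\gamma^{i/2}-\mu-\lambda\sqrt{\gamma^i-y_0}\Big)^2\ge\frac{(1-\theta)V}{\ln\gamma}.
\]
\end{lemma}

\begin{proof}
For $\Lambda\ge2$, let
\[
V_\Lambda=\min_{\mu,\lambda}\int_1^\Lambda\big(\sqrt y-\mu-\lambda\sqrt{y-1}\big)^2\frac{dy}{y^2}.
\]
This is non-decreasing in $\Lambda$ and at most $V$. The part of the integral over $[1,2]$ keeps the minimizers bounded. By Fatou's lemma, at any limit point of the minimizers the integral over $[1,\infty)$ is at most $\lim V_\Lambda$. Its finiteness forces $\lambda=1$, so~\eqref{eq:V} gives $V_\Lambda\to V$.

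Fix $\Lambda$ with $V_\Lambda>(1-\theta)V$, put $\gamma=\Lambda^{1/J}$, and let $J\to\infty$. The sum in the lemma, multiplied by $\ln\gamma$, is a quadratic polynomial in $(\mu,\lambda)$. Its coefficients are Riemann sums that converge, uniformly in $y_0$, to those of the integral. The limit is strictly convex, so the minima converge too.
\end{proof}

\paragraph{The policy.} Run the policy of Section~\ref{sec:policy} until $d\le1/\ln T$, and let $\tilde z$ be its level at that time. Put $g_j=\gamma^{-j}/\sqrt{\ln T}$. Then run stages $j=1,2,\dots$, up to the first $j$ with $g_j\le1/T$. Stage $j$ posts the level $\zeta_j=\hat z_j-g_j$ for $m_j$ rounds and records the average observed participation $\hat p_j$.
\begin{itemize}
\item For $j\le J+3$, let $\hat z_j=\tilde z$. For larger $j$, let $\hat z_j$ be the maximum value of the parabola through the three points $(\hat p_i,\zeta_i)$ with $j-3\le i<j$.
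\item For $j\le3$, let $m_j=\lceil\ln T/g_j\rceil$. For larger $j$, let $m_j=\lceil\hat c\ln T/g_j\rceil$, where
\[
\hat c=\frac{(1+2\theta)\,\hat\kappa\,\hat p_1(1-\hat p_1)}{nW}
\]
and $-\hat\kappa$ is the second derivative of the parabola through the first three points.
\item Before each stage $j>J+3$, check that every $F'\in\cls$ with $\max_{i<j}\zeta_i\le z^*_{F'}<\zeta_j$ satisfies
\begin{equation}\label{eq:glr}
\sum_{i=j-J}^{j-1}nm_i\,\kl\big(\hat p_i,a_{F'}(\zeta_i)\big)>(1+\theta)\ln T.
\end{equation}
\end{itemize}
If a check fails, a parabola is undefined or not strictly concave, $\hat c\le0$, or the stages run out, post $\tilde z$ for the rest of the horizon.

\paragraph{Safety.} Let $F\in\cls$ be arbitrary. With probability at least $1-2/T^2$, the initial run causes no collapse and $\tilde z\le z^*$. In that case the first $J+3$ stages cause no collapse either. A first collapse at a later stage requires~\eqref{eq:glr} to hold for the true distribution $F$.

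Let $X_i=nm_i\,\kl(\hat p_i,a(\zeta_i))$ if stage $i$ is completed before any collapse, and $X_i=0$ otherwise. Conditionally on the history before stage $i$, Chernoff's bound gives $\pr[X_i>x]\le2e^{-x}$, and hence $\E[e^{X_i/(1+\theta/2)}]\le1+4/\theta$. By Markov's inequality, a sum of $J$ consecutive $X_i$ exceeds $(1+\theta)\ln T$ with probability at most
\[
(1+4/\theta)^J\,T^{-(1+\theta)/(1+\theta/2)}.
\]
There are $O(\ln T)$ stages. The probability of collapse is thus $o(1/T)$, uniformly over $\cls$.

\paragraph{Accuracy on a curved instance.} Now let $F$ be curved. Concavity gives $-r'(\alpha)=\Omega(\alpha-\alpha^*)$ on $[\alpha^*,1]$. In Lemma~\ref{lem:fail} we then have $G=O(s^2)$ and $s^2=O(d)$. If all its trials are accurate, the initial run loses $O(\ln T\ln\ln T)$ by~\eqref{eq:epoch}, and $0\le z^*-\tilde z=O(1/\ln T)$.

By Hoeffding's inequality, with probability tending to one we also have
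\[
|\hat p_j-a(\zeta_j)|\le(\ln T)^{1/4}/\sqrt{m_j}
\]
for every stage completed before a collapse. We work on these events. Below, every $o(1)$ is uniform in $j$ and in the realization.

We claim that $z^*-\zeta_j=(1+o(1))g_j$. This is clear for $j\le J+3$. Suppose that the three stages before $j$ have $(z^*-\zeta_i)/g_i\in[\gamma^{-1/3},\gamma^{1/3}]$ and sampling errors $o(\sqrt{g_i})$. Use the coordinates
\begin{equation}\label{eq:coords}
x=\frac{\alpha-\alpha^*}{\sqrt{2g_j/\kappa}},\qquad y=\frac{z^*-z}{g_j}.
\end{equation}
The three observed points are within $o(1)$ of three bounded, uniformly separated points of the parabola $y=x^2$. The coefficients of the fitted parabola are therefore within $o(1)$ of those of $x^2$.

For $j=4$, this gives $\hat\kappa=\kappa+o(1)$ and
\begin{equation}\label{eq:chat}
\hat c=\frac{(1+2\theta)\kappa\sigma^2}{nW}+o(1).
\end{equation}
So the sampling errors of all later stages are $o(\sqrt{g_i})$ as well. For $j>J+3$, it gives $\hat z_j=z^*+o(g_j)$. For large $T$, this puts $(z^*-\zeta_j)/g_j$ in $[\gamma^{-1/3},\gamma^{1/3}]$. The induction only needs membership in this fixed interval, so the errors do not accumulate, and the claim follows.

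\paragraph{All checks succeed for large $T$.} Otherwise there is a sequence of horizons, realizations, stages $j$ and distributions $F'$ with $z^*_{F'}<\zeta_j$ for which~\eqref{eq:glr} fails. In the coordinates~\eqref{eq:coords}, $\hat p_{j-i}$ has abscissa $\gamma^{i/2}+o(1)$ for $i=1,\dots,J$. Let $x_i$ be the abscissa of $a_{F'}(\zeta_{j-i})$. Since $\kl(p,q)\ge2(p-q)^2$, the $x_i$ are bounded. Consider the rescaled curve
\[
f(x)=\frac{z^*-r_{F'}\big(\alpha^*+x\sqrt{2g_j/\kappa}\big)}{g_j}.
\]
It satisfies $f\ge1-o(1)$, $f(x_i)=\gamma^i+o(1)$ and $f'(x_i)\ge0$. On every bounded interval, $0\le f''\le2L/\kappa$ for large $T$, and the oscillation of $f''$ tends to zero because $\beta>2$. The lower bound on $f$ and the upper bound on $f''$ keep $f'(x_1)$ bounded.

Along a subsequence, the $x_i$ therefore converge, and $f$ converges locally uniformly, together with its derivative, to a polynomial of degree at most two. This polynomial is non-constant and at least one. It thus equals $y_0+(x-\mu)^2/\lambda^2$ for some $y_0\in[1,\gamma]$, $\mu\in\mathbb R$ and $\lambda>0$. Hence $x_i\to\mu+\lambda\sqrt{\gamma^i-y_0}$. By~\eqref{eq:chat}, the left side of~\eqref{eq:glr}, divided by $\ln T$, converges to
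\[
\frac{1+2\theta}W\sum_{i=1}^J\gamma^{-i}\Big(\gamma^{i/2}-\mu-\lambda\sqrt{\gamma^i-y_0}\Big)^2\ge1+2\theta.
\]
This contradicts the failure of~\eqref{eq:glr}.

\paragraph{The loss.} For large $T$, the last stage alone would take at least $T$ rounds, so the stages cover the rest of the horizon. The first three stages lose $O(\ln T)$. Each later stage loses at most
\[
m_je^{z^*}(z^*-\zeta_j)=(1+o(1))\,e^{z^*}\hat c\ln T,
\]
and there are at most $1+\ln T/\ln\gamma$ stages. By~\eqref{eq:chat} and Lemma~\ref{lem:W}, with probability tending to one,
\[
\Loss_T\le\Big(\frac{1+2\theta}{1-\theta}+o(1)\Big)c^*(F)\ln^2T\le(1+\epsilon)c^*(F)\ln^2T.
\]
This proves Theorem~\ref{thm:sharp}. \qed

\end{document}
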